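# MAXIMUM ENTROPY SAMPLING NEAR THE EIGENVALUE BOUND

Claude

*Autonomous unpublished manuscript*

Maximum entropy sampling asks for a principal submatrix of prescribed order and greatest log-determinant in an $n\times n$ positive definite matrix. Ko, Lee and Queyranne bounded the optimum by eigenvalues, and suggested that the gap $g$ between this bound and the entropy of a heuristic solution indicates how hard an instance is. We make the suggestion precise, and find that the relevant quantity is $g^2$. A solution with gap $g$ that no pairwise interchange improves is within $\ln(2\cosh g-1)\le g^2$ of the optimum, and the first of these bounds is sharp. If the optimum is within $g$ of the eigenvalue bound, then for every integer $k\ge\max(1,g^3)$ an error of at most $g^2/k$ is attainable in time $n^{O(k)}$, and in randomized time $(ke^g/g)^{O(k)}$, up to a fixed polynomial factor in the input size. Under the randomized Gap Exponential Time Hypothesis, neither exponent can be replaced by $o(k)$.

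---

Suppose that only $s$ of $n$ jointly Gaussian variables can be observed, as happens when sites are chosen for a monitoring network. Shewry and Wynn (1987) proposed observing the subset of greatest entropy. If $A$ is the covariance matrix, this means maximizing $\ln\det A[S]$ over the $s$-element index sets $S$, which we call *designs*. The *error* of a design is the amount by which its entropy falls short of the maximum.

Ko, Lee and Queyranne (1995) proved the problem NP-hard and solved it by branch-and-bound. They start from a design that no pairwise interchange improves, and they bound the determinant by the product of the $s$ greatest eigenvalues. For each test problem they tabulate the initial gap between the logarithm of this bound and the entropy of the starting design, and they offer it as an advance indication of difficulty. Does this gap provably control the work needed to reach a given accuracy? To our knowledge the question has not been studied.

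Later research has produced stronger bounds (see Anstreicher 2020, and Fampa and Lee 2022) and guarantees in terms of $s$. Nikolov (2015) attains error at most $s$ in polynomial time. Li and Xie (2024) refine this, and show that the interchange heuristic has error at most $s\min\{\ln s,\ln(n-s+2-n/s)\}$. Attaining a sufficiently small multiple of $s$ is NP-hard (Çivril and Magdon-Ismail 2013). The problem is W[1]-hard in $s$ (Koutis 2006) and, for semidefinite matrices, in the rank (Ohsaka 2022). Ohsaka also approximates the determinant additively when the rank is small and the diagonal is bounded. Closest to our question, Xu (2026) uses the gap as a bound on the error, and estimates it from the leading eigenspace. Measuring complexity by the distance to a bound is familiar from other problems (Mahajan and Raman 1999).

We show that a gap $g$ is accompanied by an error of order $g^2$, and that dividing this error by a large number $k$ has a cost exponential in $k$. Section 1 fixes notation. Section 2 proves the conditional lower bounds. In Section 3 we show that the starting design of Ko, Lee and Queyranne already has error at most the square of its gap. In Section 4 we attain error $g^2/k$ for every $k\ge\max(1,g^3)$. The randomized version of this algorithm depends on $n$, $s$ and the conditioning of $A$ only through a fixed polynomial in the input size. Section 5 shows that the original branch-and-bound method does not have this property.

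## 1. DEFINITIONS AND NOTATION

Let $N=\{1,\dots,n\}$ and $0<s<n$, and let $A$ be symmetric positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $A[S,T]$ for the submatrix with rows $S$ and columns $T$, and $A[S]=A[S,S]$. Put
$$h(S)=\ln\det A[S],\qquad v=\max_{|S|=s}\det A[S],\qquad b=\lambda_1\cdots\lambda_s .$$
By interlacing, $\det(Z^\top AZ)\le b$ for every $n\times s$ matrix $Z$ with orthonormal columns, so $v\le b$. A design $S$ has *gap* $\ln b-h(S)$ and *error* $\ln v-h(S)$. The least gap is $g^*=\ln(b/v)$. Multiplying $A$ by a positive scalar changes none of these.

For disjoint sets $F$ and $E$, let $B(F,E)=A[E]-A[E,F]A[F]^{-1}A[F,E]$. If the indices in $F$ are forced and those in $E$ are eligible, we may replace $A$ by $B(F,E)$ and $s$ by $s-|F|$. This divides every feasible determinant, and the bound of Ko, Lee and Queyranne, by $\det A[F]$. Our results therefore cover forced indices, and we assume that there are none.

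We use the conditional variance
$$\operatorname{var}_A(i\mid S)=\frac{\det A[S\cup i]}{\det A[S]}=\min\{z^\top Az:\ z_i=1,\ z_j=0\text{ for }j\notin S\cup i\}.\tag{1}$$
It is nonincreasing in $S$, and nondecreasing in $A$ for the semidefinite order $\preceq$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Sets are identified with their incidence vectors, and $w(S)=\sum_{i\in S}w_i$.

The problem $\mathbf P(g,k)$ is the following: given a rational instance, a positive rational $g\ge g^*$ and a positive integer $k$, find a design with error at most $g^2/k$. Any upper estimate of the gap of a known design can serve as $g$. By "poly" we mean a polynomial in the input size whose degree is independent of $g$ and $k$. Randomized algorithms must succeed with probability at least $2/3$.

## 2. COMPLEXITY

The randomized Gap Exponential Time Hypothesis (Gap-ETH) is due to Dinur (2016) and to Manurangsi and Raghavendra (2017). It asserts that for some $c',\epsilon>0$, no randomized algorithm running in time $O(2^{c'\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates more than an $\epsilon$ fraction of the clauses.

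**Theorem 1.** *Assume Gap-ETH. There is an absolute constant $c>0$ such that no randomized algorithm solves $\mathbf P(g,k)$, for all large $k$, in either of the following running times:*

i. *$\varphi(k)\,(n/g)^{ck}\,\mathrm{poly}$ on the instances with $g\le1$, where $\varphi$ is any function;*

ii. *$2^{ck}\,\mathrm{poly}$, for any one fixed value of $g$.*

*Both statements hold even if $A$ has condition number at most 3.*

The linear-size reduction of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable in a 3-CNF formula, while preserving satisfiability and a constant fraction of violated clauses. Follow it by the textbook reduction to stable sets. Gap-ETH then gives constants $d\ge1$, $0<\rho<1$ and $c_0>0$ for which the next problem has no randomized $O(2^{c_0m})$ algorithm.

GAP STABLE SET: *A graph $G$ has maximum degree at most $d$, and its vertices are partitioned into $m$ cliques, called cells, of size at most 3. Decide whether $G$ has a stable set of size $m$ (a yes-instance) or none of size greater than $(1-\rho)m$ (a no-instance).*

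In a no-instance, any $m$ vertices span at least $\rho m$ edges, because deleting one end of each spanned edge leaves a stable set. We need two lemmata. The first rescales the matrices in the NP-hardness proof of Ko, Lee and Queyranne.

**Lemma 1.** *Let $U$ be the adjacency matrix of $G$, let $0<t\le1/(2d)$, and take $A=I+tU$ and $s=m$. Then $g^*\le2tdm$. Moreover, $\ln v\ge0$ for a yes-instance, and $\ln v\le-\frac23\rho t^2m$ for a no-instance.*

**Proof.** Let a design $S$ span $e(S)$ edges. The eigenvalues of $tU[S]$ lie in $[-\frac12,\frac12]$, sum to zero, and have sum of squares $2t^2e(S)$. On this interval, $x-x^2\le\ln(1+x)\le x-x^2/3$. Hence
$$-t^2dm\le-2t^2e(S)\le h(S)\le-\tfrac23t^2e(S).\tag{2}$$
Since $\ln b\le tdm$, the three claims follow. ∎

The second construction groups cells into blocks, a device used for cliques by Chen et al. (2006) and Chalermsook et al. (2017). Fix an integer $r\le m$, and split the cells into $r$ nonempty blocks of at most $a=\lceil m/r\rceil\le2m/r$ cells each. An index is a stable set consisting of one vertex from each cell of one block. Thus $n\le r3^a$. We may assume that each block has an index, since otherwise $G$ is a no-instance.

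Let $\chi_i$ be the incidence vector of the edges that meet the index $i$. Define $\Gamma_{ii}=3$ and, for $i\ne j$,
$$\Gamma_{ij}=1+\frac{\chi_i^\top\chi_j}{da}+\begin{cases}1&\text{if $i$ and $j$ belong to the same block,}\\0&\text{otherwise.}\end{cases}$$
Since $\|\chi_i\|^2\le da$, the entries lie in $[1,3]$, and $\Gamma$ is a sum of three Gram matrices and a nonnegative diagonal matrix. So $0\preceq\Gamma\preceq3nI$.

**Lemma 2.** *Take $g=3^{-a}$, $t=g/(6r)$, $A=I-t\Gamma$ and $s=r$, and put $h_0=-3rt-\frac12t^2(r^2+8r)$. Then $g^*\le g$. Moreover, $\ln v\ge h_0-(3rt)^3$ for a yes-instance, and $\ln v\le h_0-\rho rt^2/d$ for a no-instance.*

**Proof.** We have $\frac12I\preceq A\preceq I$, so $\ln b\le0$. For a design $S$, the eigenvalues of $t\Gamma[S]$ lie in $[0,\frac12]$ and sum to $3rt$. Hence $-h(S)\le6rt=g$. The logarithmic series also gives
$$0\le-h(S)-3rt-\tfrac12t^2\|\Gamma[S]\|_F^2\le(3rt)^3.\tag{3}$$
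A stable set of size $m$ yields a design with all off-diagonal entries of $\Gamma[S]$ equal to 1, and so with $\|\Gamma[S]\|_F^2=r^2+8r$. This settles the yes-instances.

Now let $S$ be a design for a no-instance, and suppose that it misses $\mu$ blocks. Then at least $\mu$ pairs of its elements share a block. Choose one element of $S$ from each block that it meets, and one vertex from each cell of the other blocks. The resulting $m$ vertices span at least $\rho m$ edges. At most $\mu da$ of these touch a missed block, and each of the others joins two different chosen elements of $S$. Summing over unordered pairs in $S$,
$$\sum_{\{i,j\}}(\Gamma_{ij}-1)\ge\mu+\frac{\rho m-\mu da}{da}\ge\frac{\rho r}{2d}.$$
As $x^2\ge1+2(x-1)$, we get $\|\Gamma[S]\|_F^2\ge r^2+8r+2\rho r/d$. Now apply (3). ∎

**Proof of Theorem 1.** In each construction, the determinant of a design decides GAP STABLE SET if its error is less than the separation between the two cases.

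For part i, fix $r$ and use Lemma 2. For large $m$, the separation is at least $\rho rt^2/(2d)=\rho g^2/(72dr)$, so $k=\lceil73dr/\rho\rceil$ suffices. We have $n/g\le r9^{2m/r}$, and the matrix can be built in time $2^{O(m/r)}$. The total time is therefore $O(2^{(C_1c+C_2/r)m})$, where $C_1$ depends only on $d$ and $\rho$, and $C_2$ is independent of $r$. For $c<c_0/C_1$ and large $r$, this contradicts Gap-ETH.

For part ii, use Lemma 1 with $m\ge g$ and $t=g/(2dm)$. The separation is $\rho g^2/(6d^2m)$, so $k=\lceil7d^2m/\rho\rceil$ suffices. Any $c<c_0\rho/(7d^2)$ gives a contradiction.

In both constructions, the eigenvalues of $A$ lie in $[\frac12,\frac32]$. ∎

## 3. AN UPPER BOUND

Call a design $S$ *interchange-optimal* if $\det A[(S\setminus j)\cup i]\le\det A[S]$ for all $j\in S$ and $i\notin S$. Such a design improves the eigenvalue bound at no extra cost. The main ingredient is Rennie's (1963) form of the Kantorovich inequality, applied to a compound matrix.

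**Lemma 3.** *Let $B$ be positive definite of order $2r$, and let $S_1,S_2$ partition its indices into two $r$-element sets. Then*
$$\det B[S_1]+\det B[S_2]\le\beta_++\beta_-,$$
*where $\beta_+$ and $\beta_-$ are the products of the $r$ greatest and the $r$ least eigenvalues of $B$.*

**Proof.** Let $\mathcal C$ be the $r$th compound of $B$, that is, the matrix of its $r\times r$ minors. Its eigenvalues lie in $[\beta_-,\beta_+]$, so
$$\mathcal C+\beta_+\beta_-\,\mathcal C^{-1}\preceq(\beta_++\beta_-)I .$$
The diagonal entry of the left side at $S_1$ is $\det B[S_1]+\det B\cdot\det(B^{-1}[S_1])$. By Jacobi's complementary minor identity, the second term is $\det B[S_2]$. ∎

**Theorem 2.** *If $S$ is interchange-optimal and $a=\det A[S]$, then*
$$v\le a+\frac{(b-a)^2}{b}.$$
*Equivalently, if $S$ has gap $g$, then its error is at most $\ln(2\cosh g-1)$, which is at most $g^2$. For every $g>0$, there are instances with interchange-optimal designs whose gaps tend to $g$ and whose errors tend to $\ln(2\cosh g-1)$.*

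**Proof.** We may assume that some optimal design $S'$ differs from $S$. Put $F=S\cap S'$, $S_1=S\setminus S'$, $S_2=S'\setminus S$ and $\kappa=\det A[F]$. Lemma 3, applied to $B=B(F,S_1\cup S_2)$, gives
$$a+v\le\kappa\beta_++\kappa\beta_-.\tag{4}$$
Let the columns of $Z$ be the unit vectors indexed by $F$ and the leading $|S_1|$ orthonormal eigenvectors of $B$, padded with zeros. Then $\det(Z^\top AZ)=\kappa\beta_+$. Hence $a\le\kappa\beta_+\le b$.

Next, Hadamard's inequality for $B(S,S_2)$ and for $(A[S]^{-1})[S_1]$ gives
$$\frac{\det A[S\cup S']}{a}\le\prod_{i\in S_2}\operatorname{var}_A(i\mid S),\qquad \frac\kappa a\le\prod_{j\in S_1}\frac{\det A[S\setminus j]}{a}.$$
For $i\in S_2$ and $j\in S_1$, interchange-optimality gives
$$\operatorname{var}_A(i\mid S)\det A[S\setminus j]\le\operatorname{var}_A(i\mid S\setminus j)\det A[S\setminus j]\le a .$$
Pairing $S_1$ with $S_2$ and multiplying, we obtain
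$$(\kappa\beta_+)(\kappa\beta_-)=\kappa\det A[S\cup S']\le a^2 .$$
The function $x+a^2/x$ is increasing for $x\ge a$, so (4) yields $a+v\le b+a^2/b$. This is the stated bound. With $b=ae^g$ it reads $v/a\le2\cosh g-1$, and comparing power series shows that $2\cosh g-1\le e^{g^2}$.

For sharpness, let $\sigma=(2\cosh g-2)^{1/2}$, $s>\sigma$ and $\theta=1-\sigma^2/s^2$. Let $\Pi$ be the $s\times s$ matrix with all entries $1/s$, and take
$$A=\begin{pmatrix}I&\sigma\Pi\\ \sigma\Pi&\theta I+\sigma^2\Pi\end{pmatrix}.$$
The Schur complement of the first block is $\theta I$, so $A$ is positive definite. The first $s$ indices have determinant 1. Every interchange gives determinant $\theta+\sigma^2/s-(s-1)\sigma^2/s^2=1$, so this design is interchange-optimal.

The eigenvalues of $A$ are 1 and $\theta$, each $s-1$ times, and the two roots of $x^2-(1+\theta+\sigma^2)x+\theta$. One root exceeds 1 and the other is less than $\theta$. Thus $b$ is the greater root, which tends to $e^g$ as $s\to\infty$. The last $s$ indices have determinant $\theta^{s-1}(\theta+\sigma^2)$, which tends to $2\cosh g-1$. ∎

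Eleven of the twelve network expansion problems of Ko, Lee and Queyranne have initial gaps between 0.080 and 0.185. Reading these as natural logarithms, Theorem 2 gives error bounds between 0.006 and 0.034 before any branching.

## 4. THE ALGORITHM

**Theorem 3.** *For $k\ge\max(1,g^3)$, the problem $\mathbf P(g,k)$ can be solved*

i. *deterministically in time $n^{O(k)}\,\mathrm{poly}$;*

ii. *by a randomized algorithm in time $(ke^g/g)^{O(k)}\,\mathrm{poly}$.*

*The implied constants are absolute.*

The plan is to express $\det A[S]$ through a matrix $M(S)$ that is affine in $S$. We estimate this matrix at a nearly optimal design by guessing $O(k)$ indices, and then maximize the linearized objective near the estimate.

Several of the techniques are borrowed. Guessing a sample of an unknown solution is the method of Arora, Karger and Karpinski (1999). The sampling estimate is Maurey's (see Pisier 1981, and Barman 2015 for algorithmic uses). Repeatedly halving a regularization term comes from spectral sparsification (Li, Miller and Peng 2013, Kapralov et al. 2017), and the rounding is a variant of pipage rounding (Ageev and Sviridenko 2004). Lemmas 4–6 are what connect these techniques to the gap.

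We first describe the algorithm in exact arithmetic, and treat precision at the end. Throughout,
$$\delta=g^2/k,\qquad \ell=2g,\qquad L=64g,\qquad K=ke^g/g .$$
The assumption on $k$ gives $\delta\le\min(1,g)$ and $K\ge\max(ek,\,e^g,\,k/g)$.

Scale $A$ so that $\lambda_s\ge1\ge\lambda_{s+1}$. Let $\Lambda_+$ be the diagonal matrix of the first $s$ eigenvalues and $\Lambda_-$ that of the others, with corresponding orthonormal eigenvectors in the columns of $\Phi_+$ and $\Phi_-$. Define
$$Y_+=\Phi_+(I-\Lambda_+^{-1})^{1/2},\qquad Y_-=\Phi_-(I-\Lambda_-)^{1/2},$$
$$A_+=I+Y_+\Lambda_+Y_+^\top,\qquad A_-=I-Y_-Y_-^\top .$$
Then $\|Y_\pm\|\le1$, $Y_+^\top Y_-=0$, and $A=A_+-Y_-Y_-^\top\succeq A_-$.

Write the $i$th row of $Y=(Y_+\ Y_-)$ as a column vector $y_i=(y_i^+,y_i^-)$, and put $p_i=\|y_i^+\|^2$ and $q_i=\|y_i^-\|^2$. For $x\in[0,1]^n$, define $M$, $P$, $Q$, $C$ and $H$ by
$$M(x)=\begin{pmatrix}\Lambda_+^{-1}&0\\0&-I\end{pmatrix}+\sum_ix_iy_iy_i^\top=\begin{pmatrix}P(x)&C(x)\\C(x)^\top&-Q(x)\end{pmatrix},\qquad H(x)=P(x)\oplus Q(x).$$
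With $X=\operatorname{Diag}(x)$, we have
$$\begin{aligned}P&=\Lambda_+^{-1}+Y_+^\top XY_+=I-Y_+^\top(I-X)Y_+,\\ Q&=\Lambda_-+Y_-^\top(I-X)Y_-=I-Y_-^\top XY_- .\end{aligned}\tag{5}$$
In particular, $0\prec H(x)\preceq I$.

**Lemma 4.**

i. *For every $S\subseteq N$, we have $\det A[S]=b\,|\det M(S)|$, $\det A_+[S]=b\det P(S)$ and $\det A_-[S]=\det Q(S)$.*

ii. *If a design $S$ has gap at most $u$, then $H(S)\succeq e^{-u}I$ and*
$$p(N\setminus S)=\operatorname{tr}(I-P(S))\le u,\qquad q(S)=\operatorname{tr}(I-Q(S))\le u .$$

iii. *At every $x$, we have $\|H^{1/2}M^{-1}H^{1/2}\|\le1$.*

**Proof.** Part i follows from the identity $\det(I+UV)=\det(I+VU)$ and from $b=\det\Lambda_+$.

For part ii, observe that
$$\begin{pmatrix}P&C\\C^\top&I-Q\end{pmatrix}\succeq Y^\top XY\succeq0,\qquad \begin{pmatrix}I-P&-C\\-C^\top&Q\end{pmatrix}\succeq Y^\top(I-X)Y\succeq0 .$$
Taking Schur complements gives $Q+C^\top P^{-1}C\preceq I$ and $P+CQ^{-1}C^\top\preceq I$. On the other hand,
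$$e^{-u}\le|\det M|=\det P\,\det(Q+C^\top P^{-1}C)=\det Q\,\det(P+CQ^{-1}C^\top).$$
So $\det P$ and $\det Q$ are at least $e^{-u}$. Their eigenvalues lie in $(0,1]$, and $1-x\le-\ln x$, which proves part ii.

For part iii, $H^{-1/2}MH^{-1/2}$ has the form $\begin{pmatrix}I&D\\D^\top&-I\end{pmatrix}$. Its square is $(I+DD^\top)\oplus(I+D^\top D)\succeq I$. ∎

Thus $p_i$ acts as a cost of omitting $i$, and $q_i$ as a cost of including it. The sum of all these costs need not be bounded in terms of $g$. The next lemma fixes enough indices to bound the sum over the remaining ones.

**Lemma 5.** *One can compute a partition $N=D_+\cup D_-\cup E$ such that $p(E)+q(E)\le K^{O(1)}g$, and such that some design $S^*$ with $D_+\subseteq S^*\subseteq D_+\cup E$ has error at most $\delta/2$.*

**Proof.** Put $\theta=\delta/(4g)$, $\zeta=\theta e^{-\ell}/10$ and $\eta=\zeta^2e^{-\ell}/2$. Then $1/\eta\le3200K^6$.

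List the indices with $p_i<\eta q_i$ in nondecreasing order of $q_i$. Let $R_-$ be the longest initial segment with $q(R_-)\le\ell/\eta$, and let $D_-$ be the rest of the list. Define $R_+$ and $D_+$ in the same way with $p$ and $q$ exchanged, and let $E=N\setminus(D_+\cup D_-)$.

Lemma 4, applied to an optimal design, gives $\sum_i\min(p_i,q_i)\le2g$. An index on neither list has $p_i+q_i\le(2/\eta)\min(p_i,q_i)$, and each of $R_+$ and $R_-$ contributes at most $2\ell/\eta$. Hence $p(E)+q(E)\le12g/\eta$.

Choose a design $S^*$ that maximizes
$$h(S)-\theta\,\big[q(S\cap D_-)+p(D_+\setminus S)\big].\tag{6}$$
An optimal design pays a penalty of at most $2\theta g=\delta/2$. So $S^*$ has error at most $\delta/2$ and gap at most $\ell$. Write $P=P(S^*)$ and $Q=Q(S^*)$. Suppose that some $j$ lies in $S^*\cap D_-$. We will increase (6) by an interchange.

We first choose the entering index. Since $q_j\le q(S^*)\le\ell$, the first element of $D_-$ has $q$-value at most $\ell$. The maximality of $R_-$ then gives
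$$q(R_-\setminus S^*)\ge\ell/\eta-2\ell\ge\ell/(2\eta).$$
The nonnegative numbers $r_i=(y_i^-)^\top(Q^{-1}-I)y_i^-$ have sum at most $\operatorname{tr}(Q^{-1}-I)\le\ell e^\ell$. So some $i\in R_-\setminus S^*$ has $r_i\le2\eta e^\ell q_i=\zeta^2q_i$. Using Lemma 4(i) and $q_i\le q_j$, we get
$$\operatorname{var}_A(i\mid S^*\setminus j)\ge\operatorname{var}_{A_-}(i\mid S^*)=1-q_i-r_i\ge1-q_j-\zeta q_j.\tag{7}$$

We next bound the contribution of $j$. The number $t=(y_j^+)^\top P^{-1}y_j^+$ is at most $e^\ell p_j\le\zeta^2q_j/2$. By Lemma 4(i),
$$\operatorname{var}_{A_+}(j\mid S^*\setminus j)=\frac1{1-t}\le1+\zeta^2q_j .$$
Let $z$ attain the minimum (1) for this variance, and let $\mathbf e_j$ be the $j$th unit vector. Since $A_+\succeq I$ and $z_j=1$, we have $\|z-\mathbf e_j\|^2=\|z\|^2-1\le\zeta^2q_j$. Hence $\|Y_-^\top z\|\ge(1-\zeta)\sqrt{q_j}$, and
$$\operatorname{var}_A(j\mid S^*\setminus j)\le z^\top A_+z-\|Y_-^\top z\|^2\le1-q_j+3\zeta q_j.\tag{8}$$

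Finally, $e^{-\ell}I\preceq Q\preceq I-y_j^-(y_j^-)^\top$ shows that $1-q_j\ge e^{-\ell}$. By (7) and (8), replacing $j$ with $i$ lowers the entropy by at most
$$\frac{4\zeta q_j}{1-q_j-\zeta q_j}\le8\zeta e^\ell q_j<\theta q_j .$$
It lowers the penalty by $\theta q_j$, which contradicts the choice of $S^*$. So $S^*\cap D_-=\emptyset$.

Replacing $(A,s,S)$ by $(A^{-1},n-s,N\setminus S)$ preserves gaps, by Jacobi's identity, and exchanges $Y_+$ with $Y_-$. The same argument therefore gives $D_+\subseteq S^*$. ∎

Fix this design $S^*$, which the algorithm does not know, and write $M^*=M(S^*)$ and $H^*=H(S^*)$. Call a symmetric matrix $W$ *admissible* if it has the block-diagonal shape of $H^*$ and $H^*\preceq2W$. For such a matrix, put
$$\|Z\|_W=\|W^{-1/2}ZW^{-1/2}\|_F,\qquad w_i=y_i^\top W^{-1}y_i=\|y_iy_i^\top\|_W .$$
Since $W^{-1}\preceq2e^\ell I$, Lemma 5 gives $w(E)\le K^{O(1)}L$.

**Lemma 6.** *From an admissible $W$ one can compute a set $S_0$, with $D_+\subseteq S_0\subseteq D_+\cup E$, such that $w(S_0\,\triangle\,S^*)\le L$.*

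**Proof.** Let $Z=Z_+\oplus Z_-$ be the positive semidefinite part of $W^{-1}-4I$, and define
$$\alpha_i=4q_i+(y_i^+)^\top Z_+y_i^+,\qquad \beta_i=4p_i+(y_i^-)^\top Z_-y_i^- .$$
Then $w_i\le\alpha_i+\beta_i$. Take $S_0=D_+\cup\{i\in E:\alpha_i\le\beta_i\}$.

Every unit vector $z$ in the range of $Z$ satisfies $z^\top H^*z\le2z^\top Wz\le\frac12$. Hence $\operatorname{rank}Z\le2\operatorname{tr}(I-H^*)\le4\ell$, and
$$\operatorname{tr}(ZH^*)\le2\operatorname{tr}(ZW)\le2\operatorname{rank}Z\le8\ell .$$
By (5) and Lemma 4(ii),
$$\alpha(S^*)+\beta(N\setminus S^*)\le8\ell+\operatorname{tr}(ZH^*)\le16\ell .$$
Each $i\in S_0\,\triangle\,S^*$ contributes $\max(\alpha_i,\beta_i)\ge w_i/2$ to the left side, and $32\ell=L$. ∎

A *list* is a sequence whose entries are blanks or indices $i\in E$ with $w_i>0$. Put $\bar w=\max(L,w(E))$. In a *random list*, each entry independently equals $i$ with probability $w_i/(2\bar w)$, and is otherwise blank. Let $\sigma_i=-1$ for $i\in S_0$, and $\sigma_i=1$ otherwise. A list of length $m$ defines the *estimate*
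$$\hat M=M(S_0)+\frac Lm\sum_i\sigma_i\frac{y_iy_i^\top}{w_i},$$
where the sum is over the nonblank entries, with multiplicity.

**Lemma 7.** *If $W$ is admissible and $m\ge2L^2/\epsilon^2$, then a random list of length $m$ gives $\|\hat M-M^*\|_W\le\epsilon$ with probability at least $K^{-O(m)}$.*

**Proof.** Consider instead the distribution that gives probability $w_i/L$ to each $i\in S_0\,\triangle\,S^*$ and the rest to the blank. It exists by Lemma 6. Under this distribution, $\hat M-M(S_0)$ is an average of $m$ independent matrices, each with mean $M^*-M(S_0)$ and $W$-norm at most $L$. The expectation of $\|\hat M-M^*\|_W^2$ is therefore at most $L^2/m$, and Markov's inequality gives the required accuracy with probability at least $\frac12$.

In a random list, each symbol has at least $L/(2\bar w)\ge K^{-O(1)}$ times its probability under this distribution. The claim follows. ∎

**Lemma 8.** *Let $W$ be admissible, $0<\epsilon\le L$ and $\gamma=\epsilon^2/L$, and let $\psi$ be an affine function. Suppose that $x\in[0,1]^n$ satisfies*
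$$\sum_ix_i=s,\qquad \sum_iw_ix_i(1-x_i)\le L,\qquad \|M(x)-\hat M\|_W\le\epsilon,$$
*and that $w_i\le\gamma$ whenever $x_i$ is fractional. Then one can compute a design $S$ with $\psi(S)\ge\psi(x)$ and $\|M(S)-\hat M\|_W\le4\epsilon$.*

**Proof.** The function
$$\Psi(x)=\|M(x)-\hat M\|_W^2+3\sum_iw_i^2x_i(1-x_i)$$
is initially at most $\epsilon^2+3\gamma L=4\epsilon^2$. While three coordinates are fractional, choose a nonzero direction $z$ supported on them that preserves both $\sum_ix_i$ and $\psi$. Along this direction, the quadratic coefficient of $\Psi$ is at most $(\sum_i|z_i|w_i)^2-3\sum_iz_i^2w_i^2\le0$. So we can move to one end of the feasible segment without increasing $\Psi$, and another coordinate becomes integral.

Eventually zero or two coordinates are fractional, and $\|M(x)-\hat M\|_W\le2\epsilon$. If there are two, they sum to 1, and we round them in the direction that does not decrease $\psi$. This changes $M(x)$ by at most $2\gamma\le2\epsilon$ in the $W$-norm. ∎

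We can now describe one *run* of the algorithm. Let $J=\lfloor\ell/\ln2\rfloor$, $\epsilon=\sqrt\delta/100$ and $\gamma=\epsilon^2/L$, and compute the partition of Lemma 5. The weights $w_i$ and the set $S_0$ are recomputed whenever $W$ changes.

1. Set $W_0=I$. For $j=0,\dots,J-1$, guess a list of length $\lceil200L^2\rceil$ and form its estimate with respect to $W_j$. Obtain $\hat H$ from the estimate by zeroing the off-diagonal blocks and negating the lower diagonal block. Set $W_{j+1}=\hat H+2^{-j-1}I$.

2. Set $W=W_J$. Guess a list of length $\lceil2L^2/\epsilon^2\rceil$ and form its estimate $\hat M$.

3. Call $i\in E$ *heavy* if $w_i>\gamma$. Guess a list of length $\lfloor L/\gamma\rfloor$. With $x^0$ the incidence vector of $S_0$, fix $x_i=1-x_i^0$ for the heavy indices on this list. Fix $x_i=x_i^0$ for the other heavy indices and for $i\notin E$.

4. Over the remaining variables, maximize $\psi(x)=\operatorname{tr}(\hat M^{-1}M(x))$ subject to the convex constraints
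$$x\in[0,1]^n,\qquad\sum_ix_i=s,\qquad\sum_iw_i|x_i-x_i^0|\le L,\qquad\|M(x)-\hat M\|_W\le\epsilon .$$
Round the solution as in Lemma 8, and output the design.

A run is abandoned if some $W_j$ is not positive definite, if $\hat M$ is singular, or if the program is infeasible. The algorithm returns the best design over all its runs.

**Proof of Theorem 3.** Call a run *correct* if every estimate in Step 1 is within $\frac1{10}$ of $M^*$ in the current norm, the estimate in Step 2 is within $\epsilon$, and the list in Step 3 names exactly the heavy indices of $S_0\,\triangle\,S^*$. We first show that a correct run succeeds.

Put $H_j=H^*+2^{-j}I$. We claim that
$$\tfrac12H_j\preceq W_j\preceq2H_j,\tag{9}$$
which implies that $W_j$ is admissible. This holds for $j=0$. If it holds for $j$ and the next estimate is accurate, then $\|\hat H-H^*\|_{W_j}\le\frac1{10}$, because $W_j$ is block diagonal. Hence
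$$\pm(W_{j+1}-H_{j+1})=\pm(\hat H-H^*)\preceq\tfrac1{10}W_j\preceq\tfrac15H_j\preceq\tfrac25H_{j+1},$$
and (9) holds for $j+1$. Since $2^{-J}\le2e^{-\ell}$, Lemma 4(ii) gives $H_J\preceq3H^*$, and so $W\preceq6H^*$.

By Lemma 4(iii), all singular values of $W^{-1/2}M^*W^{-1/2}$ are then at least $\frac16$. As $\epsilon\le\frac1{100}$, the estimate $\hat M$ is invertible and $\|W^{1/2}\hat M^{-1}W^{1/2}\|\le12$.

The design $S^*$ is feasible in Step 4. Lemma 8 applies to the solution of that program, because $x_i(1-x_i)\le|x_i-x_i^0|$. The output $S$ thus satisfies $\psi(S)\ge\psi(S^*)$ and $\|M(S)-\hat M\|_W\le4\epsilon$.

For a design $T$, put $\Delta(T)=W^{1/2}\hat M^{-1}(M(T)-\hat M)W^{-1/2}$. Then
$$\det M(T)=\det\hat M\,\det(I+\Delta(T)),\qquad \operatorname{tr}\Delta(T)=\psi(T)-n .$$
Also, $\|\Delta(S)\|_F\le48\epsilon$ and $\|\Delta(S^*)\|_F\le12\epsilon$. Whenever $\|\Delta\|_F\le\frac12$, the logarithmic series gives
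$$|\ln\det(I+\Delta)-\operatorname{tr}\Delta|\le\sum_{j\ge2}\frac{\|\Delta\|_F^j}{j}\le\|\Delta\|_F^2 .$$
By Lemma 4(i),
$$h(S)\ge h(S^*)-(48^2+12^2)\epsilon^2\ge h(S^*)-\delta/4 .$$
So $S$ has error at most $3\delta/4$.

We now count the guessed symbols. Step 1 is empty unless $g\ge(\ln2)/2$, so it uses $O(g^3)=O(k)$ symbols. Steps 2 and 3 use $O(L^2/\epsilon^2)=O(k)$ symbols.

As long as the earlier estimates are accurate, (9) allows us to apply Lemma 7 to the next one. The set $S_0\,\triangle\,S^*$ has at most $L/\gamma$ heavy indices, so a correct list for Step 3 exists. Each of its symbols has probability at least $\gamma/(2\bar w)\ge K^{-O(1)}$. A run with random lists is therefore correct with probability at least $K^{-O(k)}$. Making $K^{O(k)}$ independent runs proves part ii. Trying all $(n+1)^{O(k)}$ choices of lists proves part i.

It remains to account for finite precision. First replace the scaled matrix by one with a rational orthogonal eigenvector matrix and a rational $Y$, changing $\ln b$ and every entropy by at most $\delta/100$. Replacing $(g,k)$ by $(2g,8k)$ absorbs this change. Use rational approximations of the scalar parameters, round each $W_j$, and replace $Z$ in Lemma 6 by a close rational upper bound in the semidefinite order. Solve Step 4 by the ellipsoid method, with the linear constraints exact and with tolerances that are small multiples of $\delta$ in the objective and of $\epsilon$ in the norm constraint. The induction for (9) and the final error bound both have slack, so these changes affect only absolute constants. The number of bits required is polynomial in $k$ and the input size. ∎

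## 5. REMARKS

The original branch-and-bound method has no guarantee like Theorem 3. Let $n$ be a multiple of 4, and take $A=I+\mathbf 1\mathbf 1^\top/n$ and $s=n/2$. Every design has determinant $3/2$, and $b=2$, so $g^*=\ln(4/3)$ for all $n$. A subproblem with $f<s$ forced and $f'$ eligible indices has bound $1+(f+f')/n$, which is at least $7/4$ down to depth $n/4$. With any tolerance below $\ln(7/6)$, the method therefore creates at least $2^{n/4}$ subproblems, whichever indices it branches on.

Theorem 3 also depends on the choice of bound. Suppose that gaps were measured from the product of the $s$ greatest diagonal entries, or from any stronger bound. By (2), the instances of Lemma 1 would have gap at most $g'=t^2dm$, while their two cases are separated by $2\rho g'/(3d)$. This exceeds $(g')^2$ for small $t$. Under Gap-ETH, the analogue of Theorem 3 thus fails already for $k=1$.

Theorem 2 can be used directly in computation. The constants in Theorem 3 are large, and we make no claim about its practical performance. By Theorem 1(i), its exponents are optimal up to a constant factor under Gap-ETH, but the instances that show this have $g\to0$. For fixed $g$, the dependence on $k$ lies between $2^{\Omega(k)}$, under the same hypothesis, and $2^{O(k\log k)}$. We have not closed this range, and we do not know whether the condition $k\ge g^3$ or the factor $e^g$ is needed.
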